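# The Minimax Sample Complexity of PAC Learning in Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Parker showed that $\widetilde O(R_{\max}^2H^4|S|^2|A|/(p\varepsilon^2))$ trajectories suffice either to find a near-optimal, subgame-perfect $\varepsilon$-Nash equilibrium of an unknown concurrent stochastic game, or to certify that no exact stationary equilibrium exists. Here $p$ is a reachability constant. We replace $H^4$ by $\kappa H^2$ for an explicit $\kappa\le\min\{H,2|S|\}$. Our learner knows neither the transition support nor $p$, and needs reachability only under the true kernel. We also prove matching lower bounds, which reveal a transition at $H=|S|$. Below it, $\kappa=H$. Above it, $\kappa$ has order $1$ for $p=1$ and order $\sqrt{|S|\min\{|S|,\log(1/p)\}}$ for $p\le1/2$. In particular, for long horizons and constant $p\le 1/2$, the optimal exponent of $|S|$ is $5/2$. The lower bounds apply even if the learner only has to report whether an equilibrium exists.

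## 1 Introduction

A subgame-perfect equilibrium must be stable from every state, but a learner sees only trajectories that begin at the initial state. Some states appear rarely, and some appear only when the trajectory is almost over. The question we study is: *what is the exact price of learning an equilibrium from such data, or of ruling one out?*

He and Parker [1] formulated this task for concurrent stochastic games (CSGs) under the name PAC-CSG. They proved the upper bound quoted above, gave no matching lower bound, and suggested that $H^4$ might be lowered to $H^3$. Finding the optimal rate raises two difficulties.

**1) Accuracy from every state.** Sampling all state–action pairs equally is wasteful. Samples must be placed where an $H$-step play, from any start, can accumulate error.

**2) Late arrival.** A visit to a state is useful in proportion to the time left afterwards, and the reachability constant does not record this time. We must determine how long a game with $|S|$ states can keep the learner waiting.

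**Contributions.** Theorem 1 improves the leading term of [1] by a factor of at least $\max\{H,H^2/(2|S|)\}$, under weaker assumptions. Theorem 2 gives the lower bounds. For any fixed $\xi\in(0,1)$, and under the parameter conditions of Section 5, they match up to constants:

| Regime | Trajectories, in units of $R_{\max}^2\lvert A\rvert/(p\varepsilon^2)$ |
|---|---|
| Previous bound [1] | $\widetilde O(H^4\lvert S\rvert^2)$ |
| $H\le(1-\xi)\lvert S\rvert$ | $\Theta(H^3\lvert S\rvert^2)$ |
| $H\ge(1+\xi)\lvert S\rvert$, $p=1$ | $\Theta(H^2\lvert S\rvert^2)$ |
| $H\ge(1+\xi)\lvert S\rvert$, $e^{-\lvert S\rvert}\le p\le 1/2$ | $\Theta(H^2\lvert S\rvert^{5/2}\sqrt{\log(1/p)})$ |
| $H\ge(1+\xi)\lvert S\rvert$, $p\le e^{-\lvert S\rvert}$ | $\Theta(H^2\lvert S\rvert^3)$ |

For constant $p$, horizon $2|S|$ therefore needs *fewer* trajectories than horizon $|S|/2$. We also improve the infinite-horizon bound of [1].

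**Related work.** *Reward-free exploration* [2–5] learns enough about an MDP to plan for any reward. For time-homogeneous kernels, Zhang, Du and Ji [4] obtain the near-optimal rate $\widetilde O(H^2|S|^2|A|/\varepsilon^2)$. These guarantees concern values at the initial state, as do those for general-sum games in [6]. Our lower bound shows that PAC-CSG is harder by a factor $\kappa/p$. Turn-based reachability games are treated in [7].

*Coverage* methods [8, 9] navigate to state–action pairs in order to meet prescribed sample counts. We also simulate a stronger sampler by navigation, but we simulate whole rollouts.

*Hitting times* cannot be too concentrated in a small chain. Aldous and Shepp [10] bound their variance from below, and Norris, Peres and Zhai [11] bound their point probabilities from above. We need a lower-tail estimate that is proportional to $p$. Conditioning on the loop erasure and the extremal pure-birth chain both appear in [11], and the loop identities we use are standard [12].

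Several other tools are borrowed. Count-dependent transitions to a fictitious state appear in [4, 13], bonuses of order $1/n$ in [3], and sequential Hellinger bounds in [14]. The lower bound uses random sparse parity constraints as in [16], and moment matching as in [17].

## 2 Preliminaries

Logarithms are natural and $z_+=\max\{z,0\}$. The Hellinger distance is given by $\mathsf h^2(\mu,\nu)=\sum_\omega(\sqrt{\mu(\omega)}-\sqrt{\nu(\omega)})^2$. We use the standard facts that $\mathsf h^2\le \mathrm{KL}$ and that, for $0\le f\le1$,
$$|\mathbb E_\mu f-\mathbb E_\nu f|\le \mathsf h(\mu,\nu),\qquad \big|\sqrt{\mathbb E_\mu f}-\sqrt{\mathbb E_\nu f}\big|\le\mathsf h(\mu,\nu).\tag{1}$$

A CSG has finite sets of players $N$, states $S$ and joint actions $A$, an initial state $\bar s$, a kernel $P$, and rewards with $|r_i|\le R_{\max}$. As in [1], $A$ counts an additional idle action for each player. An admissible pair $x=(s,a)$ is a *slot*, and $P_x$ is its successor distribution. States in the possibly empty target set $S_T\not\ni\bar s$ are treated as absorbing, with zero reward. We write $\mathcal X$ for the set of non-target slots.

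A *profile* consists of one stationary randomised strategy per player. A *policy* is any history-dependent rule for choosing joint actions. The first time at state $s$ is $\tau_s$.

**Objectives.** Player $i$'s objective $X_i$ is a known function of the first $H$ steps. Its expectation from state $s$ is $u_i(\sigma,P\mid s)$, and the *welfare* is $\sum_iu_i(\sigma,P\mid\bar s)$. Let $B$ be such that each $X_i$, and also their sum, takes values in an interval of length $B$. For two players we may take $B=4R_{\max}H$ for cumulative reward and $B=2$ for bounded reachability.

**Solution concepts.** A profile is an *$\varepsilon$-NE* if, from every state, no player can gain more than $\varepsilon$ by deviating. An *NE* is a $0$-NE. Our finite-horizon results hold whether deviations are stationary or arbitrary.

## 3 PAC-CSG

**Game setting.** The learner controls all players and knows the game except for its kernel $P^\star$. It knows a bound $d$ on the number of successors of a slot; $d=|S|$ is always valid. A trajectory starts at $\bar s$ and lasts $L\ge H$ steps. Unless stated otherwise $L=H$, as in the exploration analysis of [1].

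**Definition 1 (Correct output [1]).** A profile is a correct output if it is an $\varepsilon$-NE and no NE exceeds its welfare by more than $\varepsilon$. A non-existence certificate is a correct output if there is no NE.

**Assumption 1 (Reachability).** For some $p\in(0,1]$, every $s\notin S_T$ admits a profile with $\Pr(\tau_s<H)\ge p$ under $P^\star$, starting from $\bar s$.

**Remark 1.** The constant $p_{\rm reach}$ of [1] takes an infimum over all kernels with the support of $P^\star$, so $p=p_{\rm reach}$ is admissible. In fact, $p_{\rm reach}>0$ implies Assumption 1 with $p=1$. To see this, rank states by the number of steps, possibly infinite, needed to reach $s$ surely. Every slot at rank $j\ge1$ has a successor of rank at least $j-1$, and a kernel can put almost all its mass there. So $p_{\rm reach}>0$ forces $\bar s$ to have rank below $H$. Assumption 1 also covers games in which chance can block the way.

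**Learning.** A *rollout* is a path generated from a chosen state under a chosen policy. Given rates $b_x\in[0,1]$, the *killed process* ends with probability $b_x$ whenever it plays slot $x$, and otherwise moves as usual. Let $k_P(s,\pi)$ be the probability that it is killed within $\ell$ steps.

> **Explore$(I,\ell,\gamma,\delta)$.** Set $\lambda=C_0\big(d+\log(|\mathcal X|\log(4\ell/\gamma)/\delta)\big)$ for a large absolute constant $C_0$. Start with counts $n_x=0$ and repeat the following round.
>
> 1. For $x\in\mathcal X$, put $b_x=\lambda/(\lambda+n_x)$. Let $\widehat P_x$ be the empirical law of the first $2^{\lfloor\log_2n_x\rfloor}$ samples at $x$, or uniform if $n_x=0$. Target slots keep their self-loops and have $b_x=0$.
> 2. Compute $g=\max_{s\in I,\pi}k_{\widehat P}(s,\pi)$ and a deterministic Markov maximiser by backward induction.
> 3. If $g\le\gamma$, return $\widehat P$. Otherwise draw one $\ell$-step rollout of the maximiser and update the counts.

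To obtain rollouts from other states than $\bar s$, we *stitch* trajectories. Suppose we have a navigation policy $\pi_s$ for each $s\notin S_T$, and an unfinished rollout currently at $s$. We start a new trajectory and follow $\pi_s$ until it reaches $s$. Its remaining steps then continue the rollout, under the requested policy and the rollout's own clock. We repeat until the rollout is complete; a rollout that enters $S_T$ needs no further samples. The fraction of an $H$-step rollout that one attempt can supply is
$$f_s=\min\{1,(L-\tau_s)_+/H\}.$$

> **Algorithm 1.** Put $\eta=\varepsilon/(4B)$.
>
> 1. For $j=1,2,\dots$, put $q=2^{-j}$ and run Explore$(\{\bar s\},L,q/128,\delta/(2j(j+1)))$. In the returned model, compute a policy $\pi_s$ maximising $\mathbb Ef_s$ for each $s\notin S_T$. Go to step 2 once all these maxima are at least $q$.
> 2. Let $\gamma$ be the largest power of two at most $\eta^2/64$. Using stitched rollouts, compute $\widehat P=$ Explore$(S,H,\gamma,\delta/4)$.
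> 3. Return an $\varepsilon/2$-NE of maximum welfare under $\widehat P$, or a non-existence certificate if there is none.

Step 3 is a single call to the solver oracle of [1], with a one-point uncertainty set.

## 4 PAC-CSG guarantees

The analysis has three parts. We first show that the killing probability controls the error in the whole path law. We then count the rollouts and the trajectories needed to supply them. Finally, we transfer equilibria between $\widehat P$ and $P^\star$.

### 4.1 Estimation error and value stability

**Lemma 1 (Sensitivity).** *Suppose $(1-b_x)\mathsf h^2(P_x,Q_x)\le b_x/2$ for all slots. Then, for every start state and policy, $k_Q/4\le k_P\le4k_Q$. Moreover, the unkilled $\ell$-step path laws under $P$ and $Q$ satisfy $\mathsf h^2\le5k_Q$.*

*Proof sketch.* Each step loses Hellinger affinity in proportion to its killing rate, so the total loss is at most a multiple of $\sqrt{k_Pk_Q}$. See Appendix A.

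### 4.2 Exploration

**Lemma 2 (Counting rollouts).** *Let $\gamma\le1/64$ be a power of two and let $D=\lambda|\mathcal X|$. With probability at least $1-\delta$, the following hold.*

1. *Explore stops after $O(D\gamma^{-1}\log(2\ell/\gamma))$ rollouts. If $I=S$, it stops after $O(D(\gamma^{-1}+\log2\ell))$ rollouts.*
2. *For every start in $I$ and every policy, the $\ell$-step path laws under $P^\star$ and $\widehat P$ satisfy $\mathsf h^2\le5\gamma$.*

*Proof sketch.* A logarithmic potential of the counts rises at a rate proportional to $g$, while concavity limits its growth. See Appendix B.

The cost of stitching is governed by
$$\rho=\min_{s\notin S_T}\max_\pi\mathbb E^{\pi,P^\star}_{\bar s}f_s .$$
To bound it, put $K_1=1$ and $K_p=\sqrt{|S|\min\{|S|,\log(e/p)\}}$ for $p<1$, and define
$$\kappa=\begin{cases}H,&H\le|S|,\\[2pt] \min\Big\{H,\ \dfrac{H K_p}{H-|S|}\Big\},&H>|S|.\end{cases}$$
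Note that $\kappa\le\min\{H,2|S|\}$.

**Lemma 3 (Time left on arrival).** *Under Assumption 1, $\rho\ge p/(340\kappa)$.*

*Proof sketch.* Given its loop erasure, a first-passage path has a compound Poisson excess length, with intensity at most $|S|/j$ at size $j$. We split the jumps into three size ranges and bound the contribution of each. See Appendix C.

### 4.3 The PAC guarantee

**Proposition 1 (Accuracy from every state).** *Let $L\ge H$, $\rho>0$ and $0<\eta\le1/4$. With probability at least $1-\delta$, steps 1 and 2 of Algorithm 1 use*
$$O\!\left(\frac{|\mathcal X|}{\rho}\Big(d+\log\frac{|\mathcal X|}{\delta}+\log\log\frac{4L}{\rho\eta}\Big)\Big(\frac1{\eta^2}+\log\frac{2L}\rho\Big)\right)$$
*trajectories, and the $H$-step path laws under $P^\star$ and $\widehat P$ satisfy $\mathsf h\le\eta$ for all start states and policies.*

**Theorem 1 (Upper bound).** *Let Assumption 1 hold, with $0<\varepsilon\le B$ and $\delta\in(0,1)$. For any number of players, with probability at least $1-\delta$, Algorithm 1 returns a correct output after*
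$$O\!\left(\frac{\kappa\Lambda|\mathcal X|}{p}\Big(\frac{B^2}{\varepsilon^2}+\log\frac{2H}p\Big)\right),\qquad \Lambda=d+\log\frac{|\mathcal X|}\delta+\log\log\frac{4HB}{p\varepsilon},$$
*trajectories. For two-player cumulative reward, this is*
$$\widetilde O\big(\kappa R_{\max}^2H^2|S|^2|A|/(p\varepsilon^2)\big).$$
*If trajectories have length $L=2H$, the same bound holds with $\kappa$ replaced by $1$.*

*Proof sketch.* Each rollout costs $O(1/\rho)$ trajectories. The resulting model is accurate for all profiles and all deviations at once. See Appendix D.

**Infinite-horizon extension.** For reachability reward, rewards accumulate until $S_T$ is reached, and we take deviations to be stationary.

**Corollary 1.** *Consider a two-player game in which every profile reaches $S_T$ from every state in expected time at most $T$. Suppose each non-target state is reached from $\bar s$ with probability at least $p$ by some profile. Given $T$, $p$ and $\varepsilon\le R_{\max}T$, a correct output can be found with probability $1-\delta$ from $\widetilde O(R_{\max}^2T^2|S|^2|A|/(p\varepsilon^2))$ trajectories.*

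The stopping assumption of [1], with constant $p_T$, gives $T=|S|/p_T$. The factor $|S|^6/p_T^4$ in their bound thus becomes $|S|^4/p_T^2$.

## 5 Matching lower bounds

**Theorem 2 (Lower bound).** *For every $\xi\in(0,1)$ there are $c,C>0$ with the following property. Let $|S|\ge C$, $|A|\ge45$, $H\ge C\log|S|$, $0<\varepsilon\le cR_{\max}H$ and $0<\delta\le1/8$. Suppose that one of the following holds:*

- *(i) $H\le(1-\xi)|S|$ and $0<p\le1$;*
- *(ii) $H\ge(1+\xi)|S|$ and $0<p\le1/2$;*
- *(iii) $H\ge(1+\xi)|S|$ and $p=1$.*

*Consider two-player cumulative-reward games with at most $|S|$ states and $|A|$ joint actions that satisfy Assumption 1. If a learner, on each such game, gives a correct output within $M$ trajectories with probability at least $1-\delta$, then*
$$M\ge c\,\frac{\kappa R_{\max}^2H^2|S||A|\,(|S|+\log(1/\delta))}{p\,\varepsilon^2}.$$
*This holds even if the support is known and the learner need only distinguish games with an NE from games with no $\varepsilon$-NE. For $p=1$, the hard games have $p_{\rm reach}=1$.*

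*Proof sketch.* An equilibrium exists if one of $\Theta(|S||A|)$ unknown distributions encodes a codeword. A delay line makes each sample from these distributions cost $\Omega(\kappa/p)$ trajectories. See Appendix E.

For fixed $\xi$, the two theorems agree up to constants whenever $\Lambda=O(|S|+\log(1/\delta))$ and $\log(2H/p)=O(R_{\max}^2H^2/\varepsilon^2)$. The table in Section 1 also takes $\log(1/\delta)=O(|S|)$. Its two rows covering $p=1$ are tight under all the assumptions of [1].

## 6 Conclusion

The cost of PAC-CSG is determined by how much of a trajectory can be spent after reaching a given state. When $H$ is well below $|S|$, the game can delay arrival until the last step, and the $H^3$ rate suggested in [1] is optimal. When $H$ is well above $|S|$, any comparable delay must be random, and the learner benefits from early arrivals. Appendix F lists the cases that remain open.

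## A Proof for value sensitivity (Lemma 1)

The *affinity* of two laws is $\sum\sqrt{\mu\nu}=1-\mathsf h^2/2$. Let $a$ be the affinity of the two killed path laws, and let $a^\dagger$ be the part contributed by paths that are killed. By Cauchy–Schwarz, $a^\dagger\le\sqrt{k_Pk_Q}$.

Expand the paths one step at a time. Choosing an action preserves affinity, since both processes use the same policy. A live history ending in slot $x$ then has its contribution multiplied by
$$b_x+(1-b_x)\big(1-\mathsf h^2(P_x,Q_x)/2\big)\ge1-b_x/4.$$
The loss is at most a quarter of the contribution of that history's killed extension. Summing over histories gives $1-a\le a^\dagger/4$. By (1),
$$(\sqrt{k_P}-\sqrt{k_Q})^2\le2(1-a)\le\tfrac12\sqrt{k_Pk_Q}.$$
This rearranges to $k_Q/4\le k_P\le4k_Q$.

Removing the killing can only raise the probability of a surviving path. The unkilled affinity is therefore at least $a-a^\dagger\ge1-\frac54a^\dagger\ge1-\frac52k_Q$. ∎

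## B Proof for counting rollouts (Lemma 2)

For $\theta\in[\gamma,1/32]$, put $K(\theta)=\lceil C_1D\theta^{-1}\log(2\ell/\theta)\rceil$, with $C_1$ a large absolute constant. Call a round *valid* if $P^\star$, $\widehat P$ and $b$ satisfy the hypothesis of Lemma 1.

**Validity.** Validity requires $\mathsf h^2(P^\star_x,\widehat P_x)\le\lambda/(2n_x)$, which is automatic when $n_x\le\lambda/4$. Agrawal [15, Theorem I.3] shows that the empirical law $\widehat\mu$ of $n$ draws from a law $\mu$ on $d$ points satisfies $\mathbb E\exp(\frac n2\mathrm{KL}(\widehat\mu\|\mu))\le2^{d-1}$. Hence
$$\Pr\big(\mathsf h^2(\widehat\mu,\mu)>\lambda/(4n)\big)\le2^de^{-\lambda/8}.$$
Regard the successors at each slot as an i.i.d. sequence drawn in advance. Take a union bound over slots and over the powers of two in $(\lambda/8,\ell K(\gamma)]$. There are $O(\log(2|\mathcal X|\ell/\gamma))$ such powers, with a constant independent of $C_0$. For large $C_0$, the first $K(\gamma)$ rounds are thus valid with probability at least $1-\delta/2$.

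**Progress.** Let $\Phi=\lambda\sum_{x\in\mathcal X}\log(1+n_x/\lambda)$. Suppose a rollout visits $x$ exactly $v_x$ times, and put $Z=\sum_xv_xb_x$. Then
$$\Delta\Phi=\lambda\sum_x\log(1+v_xb_x/\lambda)\ge\log(1+Z),$$
so $e^{-\Delta\Phi}\le1-\frac12\min\{1,Z\}$.

Call a round *$\theta$-active* if it is valid and $g>\theta$. In such a round, Lemma 1 gives $\mathbb E\min\{1,Z\}\ge k_{P^\star}\ge\theta/4$, conditionally on the past. Hence $\mathbb Ee^{-\Delta\Phi}\le e^{-\theta/8}$. Iterating and applying Markov's inequality gives, from any stopping time,
$$\Pr\big(\text{the next $K$ rounds are $\theta$-active and raise $\Phi$ by at most }K\theta/16\big)\le e^{-K\theta/16}.\tag{2}$$

**General start sets.** Take $K=K(\theta)$ and $u=K\theta/D$. After $K$ rollouts, concavity gives
$$\Phi\le D\log(1+u\ell/\theta)\le uD/16$$
when $C_1$ is large. By (2), except with probability $e^{-D}$, one of the first $K(\theta)$ rounds is invalid or has $g\le\theta$. Taking $\theta=\gamma$ proves the general stopping bound. The final round is valid, so Lemma 1 gives the accuracy claim.

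**The case $I=S$.** The same argument reaches $g\le1/32$ within $O(D\log2\ell)$ rounds. For each $\theta=1/64,1/128,\dots,\gamma$, consider the first round with $g\le2\theta$. Suppose it is valid, and let $b^0$ be its rates.

Mark each visit to $x$ independently with probability $b_x^0$. By Lemma 1, a rollout from any state contains a mark with probability at most $8\theta$. Let $F$ be the maximum of $\mathbb E2^{\#\text{marks}}$ over start states, deterministic Markov policies and lengths at most $\ell$. Conditioning on the first mark, as in Khasminskii's lemma, gives $F\le1+16\theta F$. Thus $F\le e^{32\theta}$.

Since $2^b\le1+b$ on $[0,1]$, every later rollout satisfies $\mathbb E2^{Z^0}\le e^{32\theta}$ given the past, where $Z^0=\sum_xv_xb^0_x$. Take $K=\lceil150D/\theta\rceil$ and $u=K\theta/D\ge150$. By Markov's inequality, the sum of $Z^0$ over the next $K$ rollouts is at most $64K\theta$, except with probability $e^{-12K\theta}$. In that case concavity bounds the rise in $\Phi$ by
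$$D\log(1+64u)\le uD/16.$$
By (2), on the validity event, level $\theta$ is reached within $K$ rounds except with probability $2e^{-D}$.

These stage lengths sum to $O(D/\gamma)$. The failure probabilities other than that of validity sum to $O(e^{-D}\log(1/\gamma))\le\delta/2$. ∎

## C Proof for time left on arrival (Lemma 3)

**Lemma 4.** *Let $Y=\sum_{j\ge1}jN_j$, where the $N_j$ are independent Poisson variables with means $\mu_j\le n/j$, with $n\ge1$ and $\sum\mu_j<\infty$. For $t>0$, put $F=\Pr(Y<t)$ and $J=\log(e/F)$. Then*
$$\mathbb E(t-Y)_+\ge\frac{tF}{120\sqrt{n\min\{n,J\}}}.$$

*Proof.* Write $U=(t-Y)_+$ and $I=\mathbb EU$, so that
$$tF=I+\mathbb E[Y;U>0].\tag{3}$$
The Poisson identity $\mathbb E[N_j\varphi(Y)]=\mu_j\mathbb E\varphi(Y+j)$ gives
$$\mathbb E[jN_j;U>0]=j\mu_j\Pr(U>j).\tag{4}$$
Summing over $j$ yields $tF\le(n+1)I$, which settles the case $J\ge n$.

Assume $J<n$, and put $K=\sqrt{nJ}$ and $w=t/K$. Call $j$ *small* if $j\le t/(2n)$, *large* if $j>w$, and *medium* otherwise.

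On $\{U>0\}$ there are at most $t/a$ jumps of size above $a$. If these jumps have total intensity $\mu$, their number $N'$ satisfies $\mathbb E2^{-N'}=e^{-\mu/2}$. So $F\le2^{t/a}e^{-\mu/2}$, which gives $\mu\le2(t/a+J)$. The large jumps therefore have intensity at most $4K$, and the medium jumps have intensity $\mu_{\rm med}\le6n$.

By (4), small jumps contribute at most $tF/2$ to (3). Since $j\Pr(U>j)\le I$, large jumps contribute at most $4KI$. On $\{U>w\}$, medium jumps contribute at most $t\Pr(U>w)\le KI$.

It remains to treat medium jumps on $\{0<U\le w\}$. Let $N_{\rm med}$ be their number and $Y_{\rm med}$ their total size. Put $\varphi(y)=\min\{2w,(t-y)_+\}$. For medium $j$, the difference $\varphi(Y-j)-\varphi(Y)$ is always nonnegative, and it equals $j$ on this event. The Poisson identity gives
$$\mathbb E[Y_{\rm med};0<U\le w]\le\sum_{j\text{ medium}}\mathbb E\big[N_j(\varphi(Y-j)-\varphi(Y))\big]=\mathbb E\big[(\mu_{\rm med}-N_{\rm med})\varphi(Y)\big].$$
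By the Poisson lower-tail bound,
$$\mathbb E\big[(\mu_{\rm med}-N_{\rm med})_+^2;U>0\big]\le\int_0^\infty\min\{F,e^{-v/(12n)}\}\,dv=12nFJ.$$
Also $\mathbb E\varphi(Y)^2\le2wI$, and $\varphi(Y)=0$ when $U=0$. By Cauchy–Schwarz, the remaining contribution is at most
$$\sqrt{24KI\cdot tF}\le tF/4+24KI.$$
Substituting all four bounds into (3) gives $tF/4\le30KI$. ∎

*Proof of Lemma 3.* Fix a non-target state $s\ne\bar s$ and the profile from Assumption 1. Since $\mathbb E(H-\tau_s)_+\ge p$, we always have $\rho\ge p/H$. So assume $H>|S|$.

If $p=1$, no state can repeat before $\tau_s$ with positive probability, because the cycle could then be repeated $H$ times. Hence $\tau_s<|S|$, and the claim follows.

Let $p<1$, and let $Q$ be the transition matrix of the profile. The loop erasure $s_0=\bar s,s_1,\dots,s_k=s$ of a first-passage path is obtained by letting $s_{i+1}$ be the state that follows the last visit to $s_i$. Let $E_0$ be the set of states other than $s$ from which $s$ is reachable. Let $Q_i$ be the restriction of $Q$ to $E_i=E_0\setminus\{s_0,\dots,s_{i-1}\}$. Each $Q_i$ has spectral radius below one.

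A path with this erasure decomposes uniquely into its $k$ erasure steps and, for each $i<k$, a closed walk at $s_i$ within $E_i$. Conditionally on the erasure, the generating function of $Y=\tau_s-k$ is therefore proportional to
$$\prod_{i<k}(\mathrm{Id}-zQ_i)^{-1}(s_i,s_i)=\frac{\det(\mathrm{Id}-zQ_k)}{\det(\mathrm{Id}-zQ_0)}=\exp\sum_{j\ge1}\frac{\operatorname{tr}Q_0^j-\operatorname{tr}Q_k^j}{j}z^j .$$
The first equality is Cramer's rule. Each difference of traces lies in $[0,|S|]$. So Lemma 4 applies with $n=|S|$ and $t=H-k>H-|S|$.

Erasures with conditional probability $F=\Pr(Y<t)<p/2$ contribute at most $p/2$ to $\Pr(\tau_s<H)$. The others contribute at least $p/2$, and they have $\log(e/F)\le2\log(e/p)$. Averaging gives
$$\mathbb E(H-\tau_s)_+\ge\frac{p(H-|S|)}{240\sqrt2\,K_p},$$
and $240\sqrt2<340$. ∎

## D Proofs for PAC-CSG (Proposition 1, Theorem 1 and Corollary 1)

*Proof of Proposition 1.* With probability at least $1-\delta/2$, every call in step 1 satisfies Lemma 2, and so has $\mathsf h\le\sqrt q/4$. By (1), the stopping test succeeds whenever $q\le\rho/2$. The final $q$ therefore exceeds $\rho/4$. Again by (1), the selected policies satisfy
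$$\mathbb E^{\pi_s,P^\star}f_s\ge9q/16\ge\rho/8.$$
The cost bounds of the calls grow geometrically, and their sum is within the stated bound.

In step 2, the decision to use a transition in a rollout is made before that transition is drawn. Stitched rollouts thus have exactly the requested law. By Lemma 2, with probability at least $1-\delta/4$, step 2 attains $\mathsf h\le\eta$ within $K=O(D(\eta^{-2}+\log2H))$ rollouts.

Give each trajectory the credit $f_s$, where $s$ is its navigation goal. Within one rollout, the credits of all trajectories but the last sum to less than one. So the first $K$ rollouts collect credit at most $2K$. Given the past, each trajectory satisfies
$$\mathbb Ee^{-f_s}\le1-\mathbb Ef_s/2\le e^{-\rho/16}.$$
The probability that these rollouts use at least $M$ trajectories is therefore at most $e^{2K-M\rho/16}$. This is at most $\delta/4$ for some $M=O((K+\log(4/\delta))/\rho)$. ∎

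*Proof of Theorem 1.* The trajectory count follows from Proposition 1 and Lemma 3. For $L=2H$, use $\rho\ge p$ instead.

By (1), every utility and every welfare value differs by at most $B\eta=\varepsilon/4$ between the two kernels. Deviation gains thus differ by at most $\varepsilon/2$, so any returned profile is a true $\varepsilon$-NE. Conversely, every true NE is an $\varepsilon/2$-NE under $\widehat P$. If a true NE exists, step 3 therefore returns a profile, and its welfare loss is at most $\varepsilon/2$. ∎

*Proof of Corollary 1.* Take $H=\lceil4T\rceil$, $L=H(1+\lceil\log_4(2/p)\rceil)$ and $\eta=\varepsilon/(192R_{\max}T)$. Any profile avoids $S_T$ for $H$ steps with probability at most $1/4$, and hence for $L-H$ steps with probability at most $p/2$. So $\rho\ge p/2$, and Proposition 1 gives the trajectory count.

Under $\widehat P$, any profile avoids $S_T$ for $H$ steps with probability at most $1/4+\eta\le1/2$. A player's value vectors $V$ and $\widehat V$ under the two kernels are therefore finite, and $\|V\|_\infty\le R_{\max}T$. Conditioning on the first $H$ steps and using (1),
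$$\|V-\widehat V\|_\infty\le2R_{\max}(H+T)\eta+\tfrac12\|V-\widehat V\|_\infty .$$
As $H\le5T$, the error is at most $\varepsilon/8$. Correctness follows as in Theorem 1.

Finally, [1] assumes that a proper profile exists, meaning one that reaches $S_T$ almost surely. It also assumes that every proper profile does so within $|S|$ steps with probability at least $p_T$. All fully mixed profiles are then proper, and continuity extends the bound to every profile. This gives $T=|S|/p_T$. ∎

## E Proofs for the lower bound (Theorem 2)

Rescale so that $R_{\max}=200$, and put $\alpha=600\varepsilon/H$. Let $m$ be the largest power of two at most $\xi|S|/100$. By the choice of $c$ and $C$, we may assume that $\alpha\le1/2$, $m\ge600$, $H\ge30$ and $3+\log_2m\le H/4$.

### E.1 A sparse code

Given indices $y_{i,r}\in[m/2]$ for $i\in[m]$ and $r\in[4]$, define the *codeword* $\chi(z)$ of $z\in\{\pm1\}^{m/2}$ by $\chi_i(z)=\prod_rz_{y_{i,r}}$. A word in $\{\pm1\}^m$ is *far* if it differs from every codeword in at least $m/10$ places.

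**Lemma 5.** *The indices can be chosen so that, for uniform $z$, $\mathbb E\prod_{i\in I}\chi_i(z)=0$ whenever $1\le|I|\le m/600$. Moreover, a far word $w^\circ$ exists.*

*Proof.* Choose the indices independently and uniformly. For $|I|=r$, the expectation is nonzero only if the $4r$ indices split into equal pairs. This has probability at most $(4r)^{2r}(2/m)^{2r}$. The union bound is at most $\sum_{1\le r\le m/600}(64er/m)^r<1$.

For the second claim, there are at most $2^{m/2}$ codewords, and a Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. ∎

The codewords form a group under coordinatewise multiplication, so every word $w^\circ\chi(z)$ is far.

### E.2 The games

Player 2 always receives zero. All rewards below go to player 1, and unspecified rewards are zero. Player 1 has four actions, and player 2 has $a_2=\lfloor|A|/5\rfloor-1\ge8$. At most one player has a choice at each state.

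**Literals.** For $y\in[m/2]$ and $o\in\{\pm1\}$, the literal $(y,o)$ is an absorbing state. Player 2 chooses its per-step reward from $\{\pm1\}$.

**Gates.** For $i\in[m]$ and $o\in\{\pm1\}$, at the gate $(i,o)$ player 2 picks $\beta\in\{\pm1\}^4$ with product $o$. Play moves to a state $(i,\beta)$. There player 1 picks $r\in[4]$, and play moves to the literal $(y_{i,r},\beta_r)$.

**Tests.** Player 2 controls a complete binary *selection tree* whose $m$ leaves are test states. Each test state has $a_2$ actions of player 2, giving $k=ma_2$ test slots. Slot $j$ carries an unknown word $w^j\in\{\pm1\}^m$. It loops with probability $1-1/H$ and otherwise *exits*. An exit does one of two things, each with probability $1/2$:

- It moves to the gate $(i,o)$ with probability $(1+\alpha o w^j_i)/(2m)$. We call this outcome a *sample* of slot $j$.
- It enters a path of three states, the last of which is absorbing and pays $\alpha$ per step.

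Both branches reach an absorbing state after the same delay. The words are the only unknown part of the game, and they do not affect its support.

**Checks.** A check consists of a *clock* state and a *choice* state. The clock moves to the choice state with probability $1/H$ per step and otherwise loops. At the choice state, player 1 selects *enter* or *leave*.

- There is one *upper check*. Entering it leads to the root of the selection tree.
- There is one *lower check* for each $y$. Entering it leads uniformly to $(y,+1)$ or $(y,-1)$.

Put $a=1-1/H$ and $\bar a=\frac1{H-1}\sum_{j=0}^{H-2}a^j$. Leaving the upper check leads to a state paying $200(1-\bar a)$ per step. This state loops with probability $a$, and otherwise moves to an absorbing state paying $-200\bar a$. Over $h$ steps, this pair of states yields
$$\psi(h)=200\sum_{j<h}(a^j-\bar a).$$
Leaving a lower check leads to a second such pair with negated rewards, which yields $-\psi(h)$.

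**Access.** Call the upper check, the selection tree and the test states *late*. Call all other states defined so far *early*. No late state is reachable from an early one.

Player 2 controls a balanced binary tree whose leaves are the early states. At $\bar s$, player 2 either enters this tree or tries a *delay line*. The attempt succeeds with probability $p'$, and otherwise leads to the tree's root. The line consists of $n$ states, each of which advances with probability $q$ and otherwise loops. It leads to a junction, where player 2 chooses between the two states of the upper check.

We fix $p'$, $n$ and $q$ in Section E.4. Apart from the line, there are at most $50m$ states.

### E.3 Equilibrium existence

**Lemma 6.** *If some $w^j$ is a codeword, the game has an NE. If every $w^j$ is far, it has no $\varepsilon$-NE.*

*Proof.* We have $\psi(0)=\psi(H-1)=0$, and in between the second differences of $\psi$ are at most $-200/(eH)$. Hence
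$$\psi(h)\ge\frac{100}{eH}h(H-1-h)\ge0\qquad(0\le h\le H-1).$$
Averaging over the time at which a clock reaches its choice state gives
$$\sum_{j=1}^{H-1}\frac{a^{j-1}}H\psi(H-1-j)\ge\frac{100}{e^2H^2}\cdot\frac{H(H-1)(H-2)}6\ge2H.\tag{5}$$

*Suppose $w^j=\chi(z)$.* Player 2 steers the selection tree to slot $j$. At the literal $(y,o)$, she pays $-1$ if $o=z_y$ and $+1$ otherwise. At the gate $(i,\chi_i(z))$, she picks $\beta_r=z_{y_{i,r}}$. Her other choices are arbitrary. Player 1 picks a literal of highest reward at each $(i,\beta)$, leaves the upper check and enters the lower checks.

The gate $(i,o)$ then leads to per-step reward $-ow^j_i$. Its mean under a sample of slot $j$ is $-\alpha$, which cancels the other exit branch. Entering any check is thus worth exactly zero, for every remaining horizon. Since $\psi\ge0$, all of player 1's actions are optimal for every remaining horizon up to $H$. Player 2 is indifferent. So the profile is an NE, even against history-dependent deviations.

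*Suppose all words are far, and let $\sigma$ be an $\varepsilon$-NE.* We use only stationary deviations. Entering a check is worth at most $H$ in absolute value. Suppose player 1 enters the upper check, or leaves a lower check, with probability $\theta$. By (5), switching entirely to the other action gains at least $\theta H$ from that check's clock. Hence $\theta\le\varepsilon/H\le1/2$.

Now start at a choice state, where leaving is worth $\pm\psi(H-1)=0$. At the upper check, let $\phi$ be the best value player 1 can obtain by entering. If $\phi\ge0$, then $\sigma$ earns at most $\phi/2$. Therefore
$$\phi\le2\varepsilon.\tag{6}$$
Similarly, at a lower check entering must be worth at least $-2\varepsilon$. Let $v_{y,o}$ be the mean per-step reward of the literal $(y,o)$ under $\sigma$, and put $\zeta=3\varepsilon/H$. Then
$$v_{y,+1}+v_{y,-1}\ge-2\zeta.\tag{7}$$
Choose $z_y$ to minimise $v_{y,z_y}$, so that $v_{y,-z_y}\ge-\zeta$.

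Let player 1 always pick a literal with the largest $v$. Let $G(i,o)\ge-1$ be the resulting mean per-step reward of the literal reached from the gate $(i,o)$. Two sign patterns with opposite products differ in some coordinate, so (7) gives $G(i,+1)+G(i,-1)\ge-2\zeta$. If $o\ne\chi_i(z)$, every available pattern disagrees with $z$ somewhere, so $G(i,o)\ge-\zeta$.

For a far word $w$, the mean of $G$ under a sample is therefore
$$\frac1m\sum_i\Big[\frac{1-\alpha}2\big(G(i,+1)+G(i,-1)\big)+\alpha G(i,w_i)\Big]\ge-\zeta-0.9\alpha.$$
Including the other branch, an exit from any slot leads to mean per-step reward at least $\alpha/20-\zeta/2=28.5\varepsilon/H$.

The exit time is independent of the slot used and of the outcome. With probability at least $1/3$, the exit occurs within $H/2$ steps of reaching a test state, which leaves at least $H/4$ rewarded steps. So $\phi\ge28.5\varepsilon/12>2\varepsilon$, contradicting (6). ∎

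### E.4 The delay line

**Lemma 7.** *In each case of Theorem 2, the line can be chosen so that the game has at most $|S|$ states and satisfies Assumption 1, while under any policy a trajectory contains a sample with probability at most $\vartheta=O_\xi(p/\kappa)$.*

*Proof.* Let $W$ be the time spent in the line, and put $t=H-4-\log_2m$. The earliest possible arrival at a test state is at time $W+3+\log_2m$, which leaves $(t+1-W)_+$ steps. Every late state can be reached by that time under a pure profile, and early states can be reached surely before time $H$. Assumption 1 thus holds if $p'\Pr(W\le t)\ge p$. Also, a sample occurs with probability at most
$$p'\,\mathbb E(t+1-W)_+/H.\tag{8}$$

In case (i), take $n=t$, $q=1$ and $p'=p$. Then (8) equals $p/H$. In case (iii), take $n=q=p'=1$; here $\kappa=O_\xi(1)$. Both choices respect the state budget. When $p=1$, they make every state reachable by deterministic transitions, so $p_{\rm reach}=1$.

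In case (ii), take $n=m\le t$, which also respects the budget. Put
$$p_0=\max\{p,e^{1-m/8}\}\le\tfrac12,\qquad p'=p/p_0,\qquad J=\log(e/p_0)\le m/8.$$
The distribution function of $W$ is $F(j)=\Pr(\mathrm{Bin}(j,q)\ge m)$. Choose $q$ so that $F(t)=p_0$.

If $tq\le m$, Chernoff's bound gives $p_0\le\exp(-(m-tq)^2/(2m))$. So in all cases $tq\ge m-\sqrt{2mJ}\ge m/2$. For $\Delta=\lceil10t\sqrt{J/m}\rceil$, it follows that $(t+\Delta)q\ge m+3\sqrt m$. Chebyshev's inequality then gives $F(t+\Delta)\ge3/4$.

The variable $W$ is a sum of independent geometric variables, so $F$ is log-concave. Each increment of $\log F$ up to time $t$ is therefore at least
$$\frac{\log(3/(4p_0))}{\Delta}\ge\frac{J}{5\Delta}\ge\frac{\sqrt{mJ}}{55t}.$$
Summing a geometric series gives
$$\mathbb E(t+1-W)_+=\sum_{j\le t}F(j)\le\frac{56p_0t}{\sqrt{mJ}}.$$
So (8) is at most $56p/\sqrt{mJ}$. This is $O_\xi(p/\kappa)$, since $J=\min\{\log(e/p),m/8\}$. ∎

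### E.5 Counting samples

Draw an i.i.d. stream of samples for each test slot in advance, and stop the learner after $M$ trajectories. Each trajectory reads at most one sample, so the expected total is at most $M\vartheta$.

Let $\nu_0$ be a distribution on far words and $\nu_1$ a distribution on codewords. Under $\mathbb P_0$, draw all words independently from $\nu_0$. Suppose $M\vartheta\le kn_*/8$ for some $n_*>0$. Then some slot $j$ supplies at most $n_*/8$ samples in expectation. Define $\mathbb P_1$ by drawing $w^j$ from $\nu_1$ instead.

Let $\mathcal E$ be the event that the learner certifies non-existence after reading at most $n_*$ samples of slot $j$. Lemma 6 and Markov's inequality give
$$\mathbb P_0(\mathcal E)\ge3/4,\qquad\mathbb P_1(\mathcal E)\le\delta.\tag{9}$$
The event $\mathcal E$ is determined by the first $\lfloor n_*\rfloor$ entries of stream $j$, together with independent randomness that has the same law under both measures. We contradict (9) for two choices of $n_*$.

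**First choice: $n_*=m/(10^4\alpha^2)$.** For uniform $z$, let $\nu_1$ be the law of $\chi(z)$ and $\nu_0$ the law of $w^\circ\chi(z)$. Relative to the uniform law, the entries $(i_l,o_l)_{l\le n_*}$ have density
$$\sum_{I\subseteq[\lfloor n_*\rfloor]}\alpha^{|I|}\Big(\prod_{l\in I}o_l\Big)\,\mathbb E_{w\sim\nu}\prod_{l\in I}w_{i_l}.$$
Suppose $|I|\le m/600$. By Lemma 5, under either prior the last expectation is $1$ if every index occurs an even number of times, and $0$ otherwise. These terms cancel in the difference of the two densities.

Terms with different $I$ are orthogonal, because the signs $o_l$ are independent and uniform. The squared $L^2$ distance between the densities is thus at most
$$4\sum_{r>m/600}(en_*\alpha^2/r)^r\le4\sum_{r\ge1}6^{-r}<1.$$
The total variation distance is then below $1/2$, contradicting (9).

**Second choice: $n_*=\log(1/\delta)/(12\alpha^2)$.** Let $\nu_0$ and $\nu_1$ be point masses at $w^\circ$ and at the all-ones word. The $\chi^2$-divergence of one sample is at most $4\alpha^2/(1-\alpha^2)\le6\alpha^2$. By Cauchy–Schwarz,
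$$\mathbb P_0(\mathcal E)^2\le\mathbb P_1(\mathcal E)\,e^{6\alpha^2n_*}\le\sqrt\delta<9/16,$$
again contradicting (9).

Hence $M=\Omega\big(k(m+\log(1/\delta))/(\vartheta\alpha^2)\big)$. Theorem 2 follows on substituting $k=\Omega_\xi(|S||A|)$, $m=\Omega_\xi(|S|)$, $\vartheta=O_\xi(p/\kappa)$ and $\alpha=\Theta(\varepsilon/(R_{\max}H))$. ∎

## F Limitations

**Parameter ranges.** We do not determine the rate when $H/|S|\to1$, or for long horizons with $1/2<p<1$. The lower bound concerns cumulative reward. We do not claim optimality for bounded reachability or for Corollary 1.

**Solution concept.** Theorem 2 relies on the definitions of [1], in which one stationary profile must be stable over $H$ steps from every state. Lemma 6 shows that even approximate equilibria can fail to exist in this class. If time-dependent profiles are allowed, equilibria always exist and our lower bound does not apply. Proposition 1 still does, since it covers all policies.

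**Computation and incentives.** As in [1], equilibrium computation is left to an oracle, and the players are assumed to follow the exploration protocol.
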